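# On the Distance from the Output Process of an IIR Filter to a Gaussian Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely the entire output of a stable linear filter driven by i.i.d. noise can be tracked, in mean square, by a Gaussian process with the same spectrum. Let $k\ge3$ be the order of the first input moment that differs from the Gaussian one, and assume $2k-2$ finite moments. We bound the least tracking error for every stable filter. For filters with nonincreasing magnitude response $|H|$, the error is comparable to the spectral moment $\int|H(\omega)|^2|\omega|^{k-2}d\omega$, with constants depending only on the input law. One coupling attains this order for all such filters at once: the input equals Gaussian white noise plus a jointly stationary error with spectral density $O(|\omega|^{k-2})$, and this exponent is optimal. When all moments are finite, we also approximate the least error by an explicit integral over $k$-tuples of frequencies that sum to zero, with a remainder bound valid for every stable filter. This gives exact asymptotics when a real pole of multiplicity at least $(k-1)/2$ tends to $1$. The input may be discrete.

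## I. INTRODUCTION

The stochastic describing function method [1] analyzes a linear system connected to a memoryless nonlinearity by treating the signal that enters the nonlinearity as Gaussian. The customary justification is that the linear part is low-pass. Murthy, Bamieh and Srikant [2] examined this justification by bounding the Wasserstein distance between one output sample and a normal variable. Earlier normal approximations for filter outputs include [3]–[5].

The method, however, computes the *power spectrum* at the output of the nonlinearity, and the law of one sample does not determine that spectrum. It would be enough to have a Gaussian process that follows the filter output with small mean square error at all times. We therefore ask how small this error can be, and which feature of the filter decides its size.

Let the input be i.i.d., with first non-Gaussian moment of order $k$ and with $2k-2$ finite moments. We prove the following.

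- For a nonincreasing magnitude response, the least error is comparable to the $(k-2)$-th absolute moment of the output spectrum. Relative to the output power, this is the mean absolute frequency for skewed noise and the mean square frequency for fair binary noise.
- The input can be coupled with Gaussian white noise so that the difference has spectral density $O(|\omega|^{k-2})$. No higher power is possible.
- If all moments are finite, an explicit integral gives the leading term of the error whenever it dominates an explicit remainder.

The closest earlier results are Wasserstein-2 central limit theorems in high dimension [6]–[8]. The sharpest one we know that applies here is [8, Theorem 2.1]. Applied to a long block of outputs with power $\sigma^2$, it bounds the mean square error by $C\int\min(|H|^2,\sigma^2)$. This has the right order for skewed noise and an ideal low-pass band. For a pole $e^{-\alpha}$ of multiplicity $n$, however, it gives a relative error $O(\alpha^{1-1/(2n)})$. We show that the true order is $\alpha^{\min(2n-1,k-2)}$, with an extra logarithm when the two exponents coincide. Couplings that control all coordinates of a normal approximation at once are considered in [8], [9]. The Komlós–Major–Tusnády coupling [10] addresses a different cost, the maximal error of partial sums.

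Our main estimate concerns the information rate of a channel with intersymbol interference. It starts from the decision-feedback decomposition of [11], [12] and is uniform over channels. Its exponent and moment condition parallel the scalar entropic central limit theorem [13]. We pass from entropy to transport by a martingale coupling in the manner of [7], [8]. For the leading term we use the flow of Otto and Villani [14], linearized as in the random matching problem [15].

Section II sets up the problem, and Section III states the results. Section IV proves the order estimates, Section V gives two counterexamples, and Section VI concludes. The Appendix proves the transport inequality and the formula for the leading term.

## II. MODEL AND PRELIMINARIES

Let $\{G_t\}_{t\ge0}$ be real and nonzero, with $\sum|G_t|<\infty$. We call such a filter *stable*. Let $\{u_i\}$ be i.i.d. and let $\{g_i\}$ be i.i.d. standard normal. The steady-state outputs are

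$$y_t=\sum_{i\le t}G_{t-i}u_i,\qquad z_t=\sum_{i\le t}G_{t-i}g_i .$$

This includes the ARMA model of [2] when its innovations are identically distributed.

**Standing assumption.** For some $k\ge3$, we have $\mathbb E|u_0|^{2k-2}<\infty$, $\mathbb Eu_0^l=\mathbb Eg_0^l$ for $l<k$, and $\kappa:=\mathbb Eu_0^k-\mathbb Eg_0^k\ne0$.

Constants $c,C>0$ depend only on the law of $u_0$ unless stated otherwise. On the circle $[-\pi,\pi]$, integrals written without a differential, measures $|A|$ and convolution powers $f^{*k}$ all refer to $d\omega/2\pi$. Write $H$ for the transfer function, and put

$$S(\omega)=|H(e^{i\omega})|^2,\qquad \sigma^2=\int S,\qquad m(s)=|\{S>s\}| .$$

The filter is *low-pass* if $S$ is nonincreasing on $[0,\pi]$.

A *stationary coupling* is a jointly stationary version of $(u,g)$. Since $\mathbb E|\sum h_j(u_j-g_j)|^2\le4\sum|h_j|^2$, the difference $u-g$ has an even spectral density $f\le4$. Define

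$$D^2:=\inf\mathbb E(y_0-z_0)^2=\inf\int Sf, \tag{1}$$

where the infimum is over stationary couplings. This is the quadratic $\bar\rho$-distance [16] between $y$ and $z$. It depends only on $S$, and $D^2$ is increasing and homogeneous in $S$.

> **Objective:** To determine $D$ from the magnitude response and the input law, and to find couplings that attain its order.

**Remark 1.** Let $N$ be 1-Lipschitz, and let $S_1,S_2$ be the spectral densities of $N(y_t)$ and $N(z_t)$ after centering. Under any stationary coupling their joint spectral matrix is positive semidefinite. Hence $\int(\sqrt{S_1}-\sqrt{S_2})^2\le D^2$, so $D$ controls the spectral error made in the Gaussian step of the describing function method.

For an $L\times L$ matrix $T$, we also write $u,g$ for vectors of $L$ samples. Let $w$ be an independent standard normal vector, and put

$$K(T):=\mathrm{KL}(Tu+w\,\|\,Tg+w)=\tfrac12\log\det(I+T^\top T)-I(u;Tu+w).$$

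Here $\mathrm{KL}$ is relative entropy and $I(\cdot\,;\cdot)$ is mutual information.

**Proposition 1.** *The Wasserstein-2 distance satisfies*

$$W_2^2(Tu,Tg)\le4\int_0^\infty K(T/\sqrt t)\,dt .$$

*Proof.* See Appendix A. ∎

## III. MAIN RESULTS

Put $M:=\int_0^\infty m(s)^{k-1}ds$.

**Theorem 1.** *Under the standing assumption, every stable filter satisfies $D^2\le CM$. In addition:*

*(i) If the filter is low-pass, then*

$$c\int S(\omega)|\omega|^{k-2}\le D^2\le C\int S(\omega)|\omega|^{k-2}.$$

*(ii) If $k$ is even and $H$ is rational of degree at most $n$, where $n\ge1$, then $cn^{2-k}M\le D^2\le CM$.*

The coupling in the upper bound of (i) can be chosen without knowing the filter.

**Theorem 2.** *Under the standing assumption:*

*(i) For each $\theta\in[0,\pi]$, some stationary coupling has $f(\omega)\le C\,\big||\omega|-\theta\big|^{k-2}$ almost everywhere.*

*(ii) Every stationary coupling has $\int_If\ge c|I|^{k-1}$ for all arcs $I$ centered at $0$. If $k$ is even, this holds for all arcs.*

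*(iii) Let $r\ge1$. There is a stationary coupling in which $u-g$ is the $r$-th difference of a stationary square-integrable sequence if and only if $k\ge2r+2$.*

For the leading term, set $\omega_k=-(\omega_1+\dots+\omega_{k-1})$ and $p=(2k-1)/4$, and define

$$J:=\frac{\kappa^2}{k!}\int_{[-\pi,\pi]^{k-1}}\Big(\sum_{j=1}^k\frac1{S(\omega_j)}\Big)^{-1}\frac{d\omega_1\cdots d\omega_{k-1}}{(2\pi)^{k-1}},\qquad B:=\int_0^\infty m(h^2)^p\,dh .$$

The first integrand is zero when some $S(\omega_j)$ is zero.

**Theorem 3.** *Suppose in addition that all moments of $u_0$ are finite. Then every stable filter satisfies*

$$|D^2-J|\le C\big(B^2+(BJ)^{2/3}\big).$$

*In particular, $D^2\sim J$ along any family of filters with $B^2=o(J)$.*

For a nearly ideal low-pass band of width $a$, $J$ has order $a^{k-1}$ and $B^2$ has order $a^{k-1/2}$.

**Corollary 1.** *Let $H(\zeta)=H_0(\zeta)(1-e^{-\alpha}\zeta^{-1})^{-n}$, where $n\ge1$ and $H_0$ is a fixed stable rational function without zeros on the unit circle. Under the standing assumption, as $\alpha\downarrow0$,*

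$$\frac{D^2}{\sigma^2}\asymp\begin{cases}\alpha^{2n-1},&2n<k-1,\\ \alpha^{k-2}\log(1/\alpha),&2n=k-1,\\ \alpha^{k-2},&2n>k-1.\end{cases}$$

*The implied constants depend on $n$, $H_0$ and the input law. If all moments are finite, then $D^2\sim J$ in the last two cases.*

Theorems 1 and 2 and Corollary 1 are proved in Section IV. Theorem 3 is proved in Appendices B–D.

## IV. PROOFS

### A. Reductions

The quantities $D,M,J,B$ are continuous under uniform convergence of $S$. For the upper bound of Theorem 1 and for Theorem 3, we may therefore assume that $S$ is a strictly positive trigonometric polynomial. By the Fejér–Riesz theorem, we may take $G$ to have finite support.

Let $T$ be either the $L\times L$ lower triangular Toeplitz matrix of $G$ or its circulant matrix. Then

$$D^2=\lim_{L\to\infty}\tfrac1LW_2^2(Tu,Tg)=\lim_{L\to\infty}\tfrac1L\inf\mathbb E|T(u-g)|^2, \tag{2}$$

where the infimum is over all couplings of the vectors $u,g$.

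To see this, note that a coupling of $Tu,Tg$ lifts to a coupling of $u,g$. A stationary coupling restricts to a block. Conversely, independent copies of a block coupling, concatenated and shifted uniformly at random, form a stationary coupling. In both directions only boundedly many outputs per block are affected by its boundary, and each contributes at most $4\sigma^2$.

Let $\chi(x)=\min(x,x^{1/k})$ and

$$\delta(t):=k\int\chi(S/t)=k\int_0^\infty m(tx)\chi'(x)\,dx .$$

This function is continuous and decreases from $\infty$ to $0$. It satisfies

$$\int\log(1+S/t)\le\delta(t),\qquad \tfrac12\delta(t)\le\delta(2t)\le2^{-1/k}\delta(t). \tag{3}$$

We have $\int_0^\infty\chi'(x)x^{-b}dx<\infty$ for $1/k<b<1$. Minkowski's integral inequality, used with $b=1/(k-1)$ and with $b=1/(2p)$, gives

$$\int_0^\infty\delta(t)^{k-1}dt\le CM,\qquad \int_0^\infty\delta(t)^p\frac{dt}{\sqrt t}\le CB. \tag{4}$$

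### B. An entropy bound for every filter

**Proposition 2.** *Let $T$ be the $L\times L$ lower triangular Toeplitz matrix of a finitely supported filter with squared magnitude response $Q$. If $\int\log(1+Q)\le\delta$, then $K(T)\le CL\delta^{k-1}$.*

*Proof. Step 1: decision feedback.* Let $T_i$ be the columns of $T$. Put

$$Y_j=\sum_{i\ge j}T_iu_i+w,\qquad \Sigma_j=\mathrm{Cov}(Y_j),\qquad \rho_j^2=T_j^\top\Sigma_j^{-1}T_j .$$

Then $1-\rho_j^2=\det\Sigma_{j+1}/\det\Sigma_j$ is the least mean square error in linearly estimating $u_j$ from $Y_j$. It depends only on $L-j$. It is nonincreasing in $L-j$, because a longer horizon adds observations.

The Cesàro means of the resulting nondecreasing sequence $-\log(1-\rho_j^2)$ are $L^{-1}\log\det(I+T^\top T)$. Since $T^\top T$ is dominated by the Toeplitz matrix of $Q$, Szegő's limit theorem bounds their limit by $\delta$. Therefore

$$\rho_j^2\le-\log(1-\rho_j^2)\le\delta\quad\text{for all }j,L .$$

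In particular $K(T)\le L\delta/2$, so we may assume that $\delta$ is small.

Fix $j$ and write $\rho=\rho_j$. Indices with $\rho=0$ have $T_j=0$ and can be skipped. For $i,l\ge j$, define

$$\Gamma_{il}=T_i^\top\Sigma_j^{-1}T_l,\qquad x_i=T_i^\top\Sigma_j^{-1}Y_j,\qquad z=x_j/\rho .$$

The vector $x$ has covariance $\Gamma$, and $\Sigma_j\succeq\Sigma_i$ gives $\Gamma_{ii}\le\rho_i^2$. Thus, for a standard normal vector $w'$ independent of $u$,

$$x=\Gamma u+(\Gamma-\Gamma^2)^{1/2}w',\qquad 0\preceq\Gamma\preceq I,\qquad \Gamma_{ii}\le\delta. \tag{5}$$

It follows that $|\Gamma_{il}|\le\delta$ and $\sum_l\Gamma_{il}^2\le\delta$.

Let $\gamma_j$ be the density of $\mathcal N(0,\Sigma_j)$. By Bayes' rule, $\gamma_{j+1}(Y_j-aT_j)/\gamma_j(Y_j)$ equals the Mehler kernel

$$\Psi_\rho(a,z)=\frac{1}{\sqrt{1-\rho^2}}\exp\Big(\frac{a^2}2-\frac{(a-\rho z)^2}{2(1-\rho^2)}\Big)=\sum_{l\ge0}\frac{\rho^l}{l!}\mathrm{He}_l(a)\mathrm{He}_l(z),$$

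where $\mathrm{He}_l$ is the monic Hermite polynomial. For $\rho^2\le1/2$, the first formula gives

$$\Psi_\rho\le\sqrt2e^{2\rho|az|},\qquad |\partial_z^l\Psi_\rho|\le C_l\rho^l(1+|a|+|z|)^l\Psi_\rho,\qquad |\partial_\rho^l\Psi_\rho|\le C_l(1+|a|+|z|)^{2l}\Psi_\rho. \tag{6}$$

*Step 2: truncation.* Mark every sample with $|u_i|>\delta^{-1/2}$. These samples contribute $O(\delta^{k-3/2})$ to the mean. To cancel this contribution, take a fixed compact interval of the opposite sign that has positive probability. Mark the samples in it independently, with a suitable probability $O(\delta^{k-3/2})$.

Let $\varepsilon_i$ be the indicator of a mark. The pairs $(u_i,\varepsilon_i)$ are i.i.d., and

$$\mathbb E[u_i\varepsilon_i]=0,\qquad \mathbb E\varepsilon_i\le C\delta^{k-3/2},\qquad \mathbb E[|u_i|^l\varepsilon_i]\le C\delta^{k-1-l/2}\quad(1\le l\le2k-2). \tag{7}$$

Put $u_i^\circ=u_i(1-\varepsilon_i)$, and define $Y_j^\circ,z^\circ$ by substituting $u^\circ$ for $u$. Let $\mu_j$ be the conditional law of $Y_j^\circ$ given all the marks.

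Given the marks, $u^\circ$ and $u-u^\circ$ are independent and centered. Conditioning on the marks and on $u-u^\circ$, convexity of relative entropy gives

$$K(T)\le\mathbb E\,\mathrm{KL}(\mu_1\|\gamma_1)+\tfrac12\mathbb E[u_0^2\varepsilon_0]\sum_iT_i^\top\Sigma_1^{-1}T_i\le\mathbb E\,\mathrm{KL}(\mu_1\|\gamma_1)+CL\delta^{k-1}.$$

*Step 3: adding one sample at a time.* We argue as in the relative entropy method [17]. Let $\nu_j$ be the convolution of $\gamma_{j+1}$ with the conditional law of $T_ju_j^\circ$. Data processing gives $\mathrm{KL}(\mu_j\|\nu_j)\le\mathrm{KL}(\mu_{j+1}\|\gamma_{j+1})$. Since $\log x\le x-1$,

$$\mathrm{KL}(\mu_j\|\gamma_j)\le\mathrm{KL}(\mu_{j+1}\|\gamma_{j+1})+\int(\nu_j/\gamma_j-1)\,d\mu_j .$$

Let $u'$ be a conditionally independent copy of $u_j^\circ$ given $\varepsilon_j$. The last integral has expectation $\mathbb E\Psi_\rho(u',z^\circ)-1$. Since $\mu_{L+1}=\gamma_{L+1}$, it remains to show that

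$$\mathbb E\Psi_\rho(u',z^\circ)\le1+C\delta^{k-1}. \tag{8}$$

*Step 4: proof of (8).* We have

$$z^\circ=\rho u_j^\circ+\sum_{i>j}b_iu_i^\circ+\text{an independent normal variable},$$

where $b_i=\Gamma_{ij}/\rho$, $|b_i|\le\sqrt\delta$ and $\sum b_i^2\le1$. Replace the $u_i^\circ$ with $i>j$ by independent standard normal variables, one at a time.

In each intermediate sum, the non-Gaussian terms are independent, centered and bounded by $1$, and the total variance is at most $1$. These sums therefore have uniformly bounded exponential moments. Since $\rho|u'|\le1$, (6) gives

$$|\partial_z^l\Psi_\rho(u',z)|\le C\delta^{l/2}(1+|u'|)^le^{3|z|}\qquad(l\le k).$$

The only term of $z^\circ$ that is not independent of $u'$ is $\rho u_j^\circ$, and it is bounded by $1$. By Taylor's formula and (7), the $i$-th replacement changes the expectation by at most

$$C\sum_{l=2}^{k-1}|b_i|^l\delta^{k-1-l/2}\delta^{l/2}+C|b_i|^k\delta^{k/2}\le Cb_i^2\delta^{k-1}.$$

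After all replacements, $z^\circ$ has become $\rho u_j^\circ+\sqrt{1-\rho^2}\,g_0$ in law. By the semigroup property of the Mehler kernel, the expectation is now $\mathbb E\Psi_{\rho^2}(u',u_j^\circ)$. We expand in the parameter $\rho^2$, using (6), $\rho^2|u'u_j^\circ|\le1$ and the moment of order $2k-2$. The result is

$$1+\sum_{l=1}^{k-2}\frac{\rho^{2l}}{l!}\,\mathbb E\Big[\big(\mathbb E[\mathrm{He}_l(u_j^\circ)\mid\varepsilon_j]\big)^2\Big]+O(\delta^{k-1}).$$

Since $\mathbb E\,\mathrm{He}_l(u_j)=0$, (7) bounds the $l$-th term by $C\delta^l(\delta^{k-3/2}+\delta^{2k-2-l})$. This proves (8). ∎

### C. Proofs of Theorems 1 and 2

*Upper bound.* Apply Proposition 2 to $T/\sqrt t$ with $\delta=\delta(t)$. Proposition 1 and (2)–(4) then give $D^2\le CM$.

Put $\phi_\theta(\omega)=\big||\omega|-\theta\big|^{k-2}$. Every measurable set $A$ satisfies $|A|^{k-1}\le C\int_A\phi_\theta$. Integrating this over the sets $\{S>s\}$ gives

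$$D^2\le C\int S\phi_\theta. \tag{9}$$

*Theorem 2(i).* Stationary couplings form a weakly compact convex set. Let $S$ range over the nonnegative even trigonometric polynomials. The expression $\int S(f-C\phi_\theta)$ is linear in $S$ and affine in the coupling. It is also continuous in the coupling, because the marginals are fixed and square integrable.

By (9), its minimum over couplings is nonpositive for each $S$. The minimax theorem [18] gives one coupling for which it is nonpositive for all $S$. Since $f$ and $\phi_\theta$ are even, $f\le C\phi_\theta$ almost everywhere.

*Theorem 2(ii).* Let $A=I\cup(-I)$ and $a=|A|$. We have

$$\mathbf 1_A^{*k}(0)\ge ca^{k-1}. \tag{10}$$

For a centered arc, this follows by restricting $k-1$ of the frequencies to $I/k$. For even $k$ and any arc, put half of the frequencies in $I$ and half in $-I$, and translate to the centered case.

Let $b_j=a^{-1/2}\int_A\cos(j\omega)$. Then $\sum b_j^2=1$ and $|b_j|\le\sqrt a$. By (10), $\sum b_j^k$ lies between $ca^{(k-2)/2}$ and $a^{(k-2)/2}$. For small $a$,

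$$\log\mathbb E e^{i\sum b_ju_j}=-\frac12+\frac{i^k\kappa}{k!}\sum b_j^k+O(a^{(k-1)/2}).$$

Since $e^{ix}$ is 1-Lipschitz, $\mathbb E|\sum b_j(u_j-g_j)|\ge ca^{(k-2)/2}$ under every coupling. Consequently

$$2\int_If\ge\int_Af=a\,\mathbb E\Big(\sum b_j(u_j-g_j)\Big)^2\ge ca^{k-1}.$$

For longer arcs, use a concentric subarc of fixed small length.

*Lower bounds in Theorem 1.* Write $\int Sf=\int_0^\infty\big(\int_{\{S>s\}}f\big)ds$. In case (i), each set $\{S>s\}$ is a centered arc, so $D^2\ge cM$. In this case also $M=(k-1)\pi^{2-k}\int S|\omega|^{k-2}$. In case (ii), each set is a union of at most $n$ disjoint arcs. By Theorem 2(ii) and convexity, it contributes at least $cn^{2-k}m(s)^{k-1}$.

*Theorem 2(iii).* By the spectral representation, $u-g$ is such an $r$-th difference exactly when $\int|\omega|^{-2r}f<\infty$. If $k\ge2r+2$, this holds for the coupling in (i) with $\theta=0$. Otherwise, integrating (ii) over the level sets of $|\omega|^{-2r}$ gives $\int|\omega|^{-2r}f\ge c\int|\omega|^{k-2-2r}=\infty$. ∎

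### D. Proof of Corollary 1

Here $S$ is comparable to the low-pass response $|1-e^{-\alpha-i\omega}|^{-2n}\asymp(\alpha^2+\omega^2)^{-n}$, and $\sigma^2\asymp\alpha^{1-2n}$. Theorem 1(i) gives $D^2\asymp1$, $\log(1/\alpha)$ and $\alpha^{k-1-2n}$ in the three cases.

The integrand of $J$ is at least $\min_jS(\omega_j)/k$. Applying (10) to level sets gives $J\ge c\int S|\omega|^{k-2}$. Since $p$ is not an integer,

$$B\le C\int|H||\omega|^{p-1}\le C(1+\alpha^{p-n}).$$

Thus $B^2=o(J)$ when $2n\ge k-1$, and Theorem 3 applies. ∎

## V. COUNTEREXAMPLES

*1) The samples become Gaussian but the process does not.* Let $H$ be the $n$-th power of the all-pass filter $(\zeta^{-1}-\frac12)/(1-\frac12\zeta^{-1})$. The second derivative of the phase of this factor has finitely many zeros. Van der Corput's lemma, applied away from them, gives $\max_t|G_t|\to0$ as $n\to\infty$. By Lindeberg's theorem, $y_0$ converges in law to $\mathcal N(0,1)$. Yet $S\equiv1$, so $D=W_2(u_0,g_0)>0$ for every $n$.

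*2) Theorem 1(ii) fails for odd $k$.* Let $k=3$, with all moments finite. Fix $\theta\in(0,\pi)$ and take

$$H(\zeta)=(1-e^{-\alpha+i\theta}\zeta^{-1})^{-1}(1-e^{-\alpha-i\theta}\zeta^{-1})^{-1}.$$

Near $\pm\theta$ we have $S\sim s_0/(\alpha^2+(\omega\mp\theta)^2)$, where $s_0=1/(4\sin^2\theta)$. Elsewhere $S$ is bounded above and below. Hence $\sigma^2\sim s_0/\alpha$, $M\asymp\log(1/\alpha)$ and $B=O(1)$.

If $\theta\ne2\pi/3$, three frequencies near $\pm\theta$ cannot sum to zero modulo $2\pi$. Then $J=O(1)$, and Theorem 3 gives $D=O(1)$. Since $S$ is bounded below, $D\asymp1$, although $M\to\infty$.

If $\theta=2\pi/3$, the triples $\pm(\theta,\theta,\theta)$ do sum to zero. Each contributes to $J$, asymptotically,

$$\frac{\kappa^2s_0}{24\pi^2}\int_{|x|\le1}\frac{dx_1dx_2}{3\alpha^2+x_1^2+x_2^2+(x_1+x_2)^2}\sim\frac{\kappa^2s_0\log(1/\alpha)}{12\sqrt3\,\pi}.$$

Thus $D^2/\sigma^2\sim\kappa^2\alpha\log(1/\alpha)/(6\sqrt3\,\pi)$ at this pole angle, while $D^2/\sigma^2\asymp\alpha$ at every other angle in $(0,\pi)$.

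## VI. CONCLUSIONS

For low-pass filters with i.i.d. input, a spectral moment measures the distance from the output process to its Gaussian counterpart. The order of that moment is set by the first non-Gaussian moment of the input, so both bandwidth and roll-off affect the rate. Our results do not cover general locally dependent inputs or closed loops. For odd $k$ and arbitrary passbands, the order of $D$ also remains open in general.

## APPENDIX

### A. Proof of Proposition 1

Put $Y=Tu$ and $\Sigma=TT^\top$. Observe $X_\tau=\tau Y+\beta_\tau$, where $\beta$ is an independent Brownian motion. Let $\hat Y_\tau$ be the conditional mean of $Y$ given the observations up to time $\tau$. The innovation $d\hat\beta=dX-\hat Yd\tau$ is a Brownian motion.

The matrix $\Pi_\tau=\Sigma(I+\tau\Sigma)^{-1}$ satisfies $\Pi'=-\Pi^2$. Hence $Z=\int_0^\infty\Pi\,d\hat\beta$ has law $\mathcal N(0,\Sigma)$. The martingale $N_\tau=\hat Y_\tau-\int_0^\tau\Pi\,d\hat\beta$ starts at $0$ and converges in $L^2$ to $Y-Z$.

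The best linear estimate of $Y$ is $\Pi_\tau X_\tau$. The difference $\Delta_\tau=\hat Y_\tau-\Pi_\tau X_\tau$ solves $d\Delta=dN-\Pi\Delta\,d\tau$, so

$$\Delta_\tau=\int_0^\tau(I+\tau\Sigma)^{-1}(I+s\Sigma)\,dN_s .$$

The integrand is symmetric, with eigenvalues at least $s/\tau$. Therefore $\mathbb E|\Delta_\tau|^2\ge\int_0^\tau(s/\tau)^2\,d\,\mathbb E|N_s|^2$.

By the I-MMSE identity [19], the derivative of $I(Y;\sqrt\tau Y+w)$ is $\frac12\mathbb E|Y-\hat Y_\tau|^2$. Subtracting this from its Gaussian version gives $K(\sqrt\tau T)=\frac12\int_0^\tau\mathbb E|\Delta_s|^2ds$. By Fubini's theorem,

$$\int_0^\infty K(T/\sqrt t)\,dt=\frac12\int_0^\infty\mathbb E|\Delta_\tau|^2\frac{d\tau}\tau\ge\frac14\mathbb E|Y-Z|^2. \qquad∎$$

### B. Polynomial estimates

From now on all moments of $u_0$ are finite. Write $\mathbb E_\gamma$ for expectation with $u$ replaced by $g$. If $F$ is a polynomial of degree at most $k$ in $u$ and in independent normal variables, moment matching gives

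$$\mathbb EF-\mathbb E_\gamma F=\frac\kappa{k!}\sum_l\partial_{u_l}^kF. \tag{11}$$

For a centered variable $x$ of variance $v$, write $x^{[l]}=v^{l/2}\mathrm{He}_l(x/\sqrt v)$ for its Wick power.

**Lemma 1.** *Let $x$ satisfy (5) with $\delta\le1$. To $P=\sum_ib_ix_i^{[k-1]}$ assign the size $s(P)=|b|\delta^{(k-2)/2}$, where $|b|$ is the Euclidean norm. To a single term $P=x_j^{[k-1]}$ one may assign the smaller size $\delta^{(k-1)/2}$. For any two such polynomials and any $q\ge2$,*

$$\|P\|_{L^q}\le C_qs(P),\qquad |\mathbb EPP'-\mathbb E_\gamma PP'|\le C\sqrt\delta\,s(P)s(P').$$

*Proof.* We have $\mathbb E_\gamma x_i^{[k-1]}x_l^{[k-1]}=(k-1)!\,\Gamma_{il}^{k-1}$ and $\sum_l|\Gamma_{il}|^{k-1}\le\delta^{k-2}$. Hence $\mathbb E_\gamma P^2\le Cs(P)^2$.

Expand any polynomial $F$ of degree less than $k$ in products of Hermite polynomials of the coordinates of $(u,w')$. Every nonconstant factor has mean zero. Grouping the products by their last coordinate therefore produces martingale differences $d_l$. Burkholder's inequality gives $\|\sum d_l\|_{L^q}^2\le C_q\sum\|d_l\|_{L^q}^2$. Induction on the degree now yields $\|F\|_{L^q}^2\le C_q\mathbb E_\gamma F^2$, which proves the first claim.

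Write $P=P_0+P_1$, where $P_1$ collects the products having degree at least two in some $u_l$. The parts $P_0,P_0'$ have the same inner product under both laws. Also

$$\mathbb E_\gamma P_1^2\le\sum_l\mathbb E_\gamma(\partial_{u_l}^2P)^2\le C\delta^{k-3}\sum_l\Big(\sum_i|b_i|\Gamma_{il}^2\Big)^2 .$$

The symmetric matrix $(\Gamma_{il}^2)$ has row sums at most $\delta$, so the last sum is at most $\delta^2|b|^2$. For a single term it is at most $\delta^3$. In both cases $\mathbb E_\gamma P_1^2\le C\delta\,s(P)^2$. The same bound holds for $\mathbb EP_1^2$ by the preceding paragraph, and Cauchy–Schwarz gives the second claim. ∎

### C. The entropy bound with its leading constant

**Proposition 3.** *Let $Q>0$ be even and continuous, with $\int\log(1+Q)\le\delta\le1/2$. Let $T$ be the $L\times L$ circulant matrix with eigenvalues $\sqrt{Q(2\pi l/L)}$. Then*

$$\limsup_{L\to\infty}\frac{K(T)}L\le\frac{\kappa^2}{2\,k!}\Big(\frac Q{1+Q}\Big)^{*k}(0)+C\delta^{k-1/2}.$$

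*Proof.* We first treat the Toeplitz matrices of Proposition 2, in the notation of its Step 1. The chain rule gives

$$K(T)=\sum_j\big[-\tfrac12\log(1-\rho_j^2)-I(u_j;Y_j)\big]. \tag{12}$$

Fix $j$, and let $\simeq$ denote equality up to $O(\delta^{k-1/2})$. With all sums over indices at least $j$, put

$$R=-\frac{\kappa}{(k-1)!}\sum_i\Gamma_{ij}x_i^{[k-1]},\qquad U=\frac{\kappa^2}{k!}\sum_i\Gamma_{ij}^k,\qquad W=\frac{\kappa^2}{(k-1)!}\sum_{i,l}\Gamma_{ji}\Gamma_{il}^{k-1}\Gamma_{lj}.$$

The size of $R$ is $O(\delta^{(k-1)/2})$. By (11) and Lemma 1,

$$\mathbb E[u_jR]=-kU,\qquad \mathbb E[x_jR]=-W,\qquad \mathbb ER^2\simeq W,\qquad \frac\kappa{(k-1)!}\mathbb E[x_j^{[k-1]}R]\simeq-kU. \tag{13}$$

*A variational bound.* Let $a$ be an independent copy of $u_j$. For every bounded $h$, the Donsker–Varadhan inequality implies

$$I(u_j;Y_j)\ge\mathbb Eh(u_j,Y_j)+1-\mathbb Ee^{h(a,Y_j)}.$$

Take $h=\log\Psi_\rho(a,z)+aR$ on the set where $|a|$, $|z|$ and $\delta^{-(k-1)/2}|R|$ are at most $\delta^{-1/8}$, and take $h=0$ elsewhere. Under both the joint and the product law, the excluded set has probability $O(\delta^N)$ for every $N$. It can therefore be ignored in the polynomial expectations below. Since $\log\Psi_\rho$ is quadratic,

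$$\mathbb Eh(u_j,Y_j)\simeq-\tfrac12\log(1-\rho^2)-kU .$$

On the retained set, $\Psi_\rho$ and $aR$ are bounded. Expand $\Psi_\rho$ through order $2k-1$ using (6), and expand $e^{aR}$ through order two. This gives

$$\mathbb Ee^{h(a,Y_j)}\simeq\sum_{l<2k}\frac1{l!}\Big(\mathbb E[\mathrm{He}_l(a)]\,\mathbb E[x_j^{[l]}]+\mathbb E[a\mathrm{He}_l(a)]\,\mathbb E[x_j^{[l]}R]\Big)+\frac12\mathbb ER^2 .$$

In the first products, $l=0$ contributes $1$, the terms $0<l<k$ vanish, and $l=k$ contributes $U$ by (11). Each cumulant of $z$ of order at least three is $O(\delta^{(k-2)/2})$, and hence so is $\mathbb E\,\mathrm{He}_l(z)$ for $l\ge1$. The terms $l>k$ are therefore $\simeq0$.

In the second products, use $a\mathrm{He}_l=\mathrm{He}_{l+1}+l\mathrm{He}_{l-1}$. For $l<k$, the factor $\mathbb E[a\mathrm{He}_l(a)]$ is $1$ at $l=1$, is $\kappa$ at $l=k-1$, and is otherwise zero. The terms $l\ge k$ are $\simeq0$ by Cauchy–Schwarz.

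By (13), $\mathbb Ee^{h(a,Y_j)}\simeq1+U-W-kU+W/2$. Thus the $j$-th term of (12) is at most $U-W/2+C\delta^{k-1/2}$.

*Telescoping.* Let $V_j=\frac{\kappa^2}{k!}\sum_{i,l\ge j}\Gamma_{il}^k$, computed with the matrix $\Gamma$ of stage $j$. By the Sherman–Morrison formula, the entries at stage $j+1$ are $\Gamma_{il}+\Gamma_{ij}\Gamma_{jl}/(1-\rho^2)$.

Expand their $k$-th powers. The terms of order $r\ge2$ in the correction total at most $C\delta^{k-r}(\sum_i|\Gamma_{ij}|^r)^2\le C\delta^k$. Accounting also for the removal of row and column $j$, we obtain

$$V_{j+1}=V_j-2U+W+O(\delta^k).$$

Since $V_{L+1}=0$, summation gives $K(T)\le V_1/2+CL\delta^{k-1/2}$.

At stage $1$ we have $\Gamma=I-(I+T^\top T)^{-1}$. This differs from the circulant with symbol $Q/(1+Q)$ by a matrix of bounded rank and bounded norm. Hence $V_1/L\to\frac{\kappa^2}{k!}(Q/(1+Q))^{*k}(0)$.

*Passage to circulants.* The quantity $K(T)$ depends only on $T^\top T$. Adding a matrix $E\succeq0$ to $T^\top T$ amounts to observing $E^{1/2}u$ in fresh noise. For either input law, this raises the mutual information by an amount in $[0,\frac12\operatorname{tr}E]$. Splitting a symmetric matrix into its positive and negative parts shows that $K$ is $\frac12$-Lipschitz in $T^\top T$ for the trace norm. We may therefore replace the Toeplitz matrix by the circulant at cost $O(1)$. Finally, approximate a general $Q$ uniformly from below by positive trigonometric polynomials. ∎

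### D. Proof of Theorem 3

We use the circulant form of (2). Denote also by $S$ the circulant with eigenvalues $S(2\pi l/L)$, and put $\Lambda=S^{-1}$ and $A_t=e^{-t\Lambda}$. For a random vector $x$, write

$$\|x\|^2=\tfrac1L\mathbb E|x|^2,\qquad \|x\|_S=\|S^{1/2}x\|,\qquad \|x\|_\Lambda=\|\Lambda^{1/2}x\|.$$

Take $L$ so large that $S$ varies by at most a factor $2$ on each grid cell. Since $e^{-1/x}\le\chi(x)$, we then have $(A_t)_{ii}\le\delta(t)$ for all $t>0$.

Define

$$F_t(x)=\frac\kappa{k!}\sum_i(A_tx)_i^{[k]},\qquad V(t)=\frac{\kappa^2}{k!\,L}\sum_{i,l}(A_t)_{il}^k,$$

where the Wick powers use the variance $(A_{2t})_{ii}$. In Fourier variables, $V(t)$ is $\kappa^2/k!$ times the average of $\exp(-t\sum_j1/S(\omega_j))$ over grid frequencies that sum to zero. Thus $V$ is positive and decreasing, and $J_L:=\int_0^\infty V(t)\,dt\to J$. Also $V(t)\le C\delta(t)^{k-1}$.

The covariance formula for Wick powers gives $\mathbb E\langle\nabla F_t(g),\Lambda\nabla F_s(g)\rangle=-LV'(t+s)$. Hence, for any $0<a<b\le\infty$,

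$$\Big\|\int_a^b\nabla F_t(g)\,dt\Big\|_\Lambda^2\le J_L. \tag{14}$$

**1) Upper bound.** Let $X_t$ be the Ornstein–Uhlenbeck process $dX=-\Lambda X\,dt+\sqrt{2\Lambda}\,d\beta$ started at $u$. Its law is that of $A_tu+(I-A_{2t})^{1/2}w$. Let $\mathcal H(t)=L^{-1}\mathrm{KL}(X_t\|g)$, and let $v_t$ be the gradient of the log density of $X_t$ relative to $g$. We use the standard dissipation and commutation identities

$$\mathcal H'(t)=-\|v_t(X_t)\|_\Lambda^2,\qquad v_{2t}(X_{2t})=A_t\,\mathbb E[v_t(X_t)\mid X_{2t}]. \tag{15}$$

Choose $t_0$ with $\delta(t_0/2)=1/2$. By (4), $\sqrt{t_0}\le CB$. Therefore

$$\|u-X_{t_0}\|_S^2=\tfrac2L\operatorname{tr}\big(S(I-A_{t_0})\big)\le2t_0\le CB^2. \tag{16}$$

Fix $t_*=2^Nt_0$. Apply Proposition 3 to $Q=(e^{2t/S}-1)^{-1}$, which is at most $S/t$. For $L$ large, at each of the finitely many times $t=t_0/2,t_0,2t_0,\dots,t_*$, we obtain

$$\mathcal H(t)\le\tfrac12V(2t)+C\delta(t)^{2p}\le C\delta(t)^{k-1}. \tag{17}$$

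*The field $v_t$ is close to $\nabla F_t$.* By (11), $\mathbb EF_t(X_s)=LV(t+s)$. Differentiating in $s$ and integrating by parts gives

$$\mathbb E\langle v_t(X_t),\Lambda\nabla F_t(X_t)\rangle=-LV'(2t).$$

The vector $A_tX_t$ has the form (5) with $\Gamma=A_{2t}$. Each row of $\Lambda^{1/2}A_t$ has squared length at most $\delta(t)/t$. Applying Lemma 1 to each coordinate gives, for $t\ge t_0$,

$$\|\nabla F_t(X_t)\|_\Lambda^2=-V'(2t)+O(\delta(t)^{2p}/t).$$

Now expand the square and integrate, using (3), (15) and (17). At the dyadic times $t\in[t_0,t_*]$,

$$\int_t^\infty\|(v_s-\nabla F_s)(X_s)\|_\Lambda^2\,ds\le\mathcal H(t)-\tfrac12V(2t)+C\delta(t)^{2p}\le C\delta(t)^{2p}. \tag{18}$$

*The coupling.* On $[t_0,t_*]$, the laws of $X_t$ solve the continuity equation with the square-integrable velocity $-\Lambda v_t$. The superposition principle [20, Theorem 8.2.1] provides a random curve $x_t$ with these laws and with $\dot x_t=-\Lambda v_t(x_t)$. Talagrand's inequality [21] provides a standard normal vector $\xi$ with $\|x_{t_*}-\xi\|^2\le2\mathcal H(t_*)$.

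By (15), $\|\Lambda v_{2s}(X_{2s})\|^2\le-\mathcal H'(s)/s$. By Cauchy–Schwarz, the curve has $\|\cdot\|$-length at most $C\sqrt{\mathcal H(t/2)}$ on $[t,2t]$. Summing with (17) and (3) gives

$$\|x_t-\xi\|\le C\delta(t)^{(k-1)/2}\le C\delta(t),\qquad t_0\le t\le t_* .$$

Let $a,b$ be corresponding coordinates of $A_tx_t$ and $A_t\xi$, and write $\delta=\delta(t)$. Every $L^q$ norm of $a$ and $b$ is $O(\sqrt\delta)$, and

$$|a^{[k-1]}-b^{[k-1]}|^2\le C|a-b|\,(|a|+|b|+\sqrt\delta)^{2k-3}.$$

Average over coordinates and apply Cauchy–Schwarz. Since $\Lambda A_{2t}\preceq I/t$, we get

$$\|\nabla F_t(x_t)-\nabla F_t(\xi)\|_\Lambda\le Ct^{-1/2}\delta(t)^p. \tag{19}$$

We have $\|x_{t_0}-x_{t_*}\|_S=\|\int_{t_0}^{t_*}v_t(x_t)\,dt\|_\Lambda$. Replace $v_t(x_t)$ by $\nabla F_t(\xi)$. By (19), and by (18) with Cauchy–Schwarz on dyadic intervals, the error is at most $C\int_0^\infty t^{-1/2}\delta(t)^pdt\le CB$. Together with (14) and (16), this couples $u$ and $\xi$ so that

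$$\|u-\xi\|_S\le\sqrt{J_L}+CB+C\sqrt{\max S}\;\delta(t_*).$$

Letting $L\to\infty$ and then $t_*\to\infty$ gives $D\le\sqrt J+CB$. Since $B\sqrt J\le B^2+(BJ)^{2/3}$, the upper bound follows.

**2) Lower bound.** By monotonicity of $\delta$ and (4), we have $\sqrt t\,\delta(t)^p\le CB$. Hence $\int_0^\infty\delta(t)^{2p}dt\le CB^2$.

Fix $\eta\in(0,1/2]$ and choose $t_1$ with $\delta(t_1)=\eta$. Put $\varphi=\int_{t_1}^\infty F_t\,dt$. For $t\le t_1$ we have $V(t)\le C\eta^{-1/2}\delta(t)^{2p}$. So (11) gives

$$\tfrac1L\mathbb E[\varphi(u)-\varphi(g)]=\int_{t_1}^\infty V(t)\,dt\ge J_L-C\eta^{-1/2}B^2 .$$

Take any coupling of the vectors $u,g$, put $e=u-g$, and expand $\varphi$ about $g$. By (14), the linear term contributes at most $\sqrt{J_L}\,\|e\|_S$.

For the remainder, let $a,b$ be corresponding coordinates of $A_tu$ and $A_tg$, and write $\delta=\delta(t)$. The remainder in this coordinate is at most $C(a-b)^2(|a|+|b|+\sqrt\delta)^{k-2}$. On the event $|a|+|b|\le\delta^{1/4}$, this is at most $C\eta^{1/4}(a-b)^2$. The complementary event contributes $O(\delta^{2p})$ in expectation, because every $L^q$ norm of $a$ and $b$ is $O(\sqrt\delta)$.

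Finally, $\int_0^\infty\|A_te\|^2dt=\frac12\|e\|_S^2$. Taking optimal couplings and letting $L\to\infty$ yields

$$J\le\sqrt J\,D+C\eta^{1/4}D^2+C\eta^{-1/2}B^2 .$$

If $D^2\ge J$, the lower bound holds trivially. Otherwise

$$J-D^2\le2(J-\sqrt J\,D)\le C\eta^{1/4}J+C\eta^{-1/2}B^2 .$$

The choice $\eta=\frac12\min\{1,(B^2/J)^{4/3}\}$ completes the proof. ∎

## REFERENCES

[1] A. Gelb and W. E. Vander Velde, *Multiple-Input Describing Functions and Nonlinear System Design*. McGraw-Hill, 1968.

[2] Y. Murthy, B. Bamieh and R. Srikant, "On the Gaussian limit of the output of IIR filters," arXiv:2508.12705, 2025.

[3] C. L. Mallows, "Linear processes are nearly Gaussian," *J. Appl. Probab.*, vol. 4, 1967.

[4] H. U. Gerber, "The discounted central limit theorem and its Berry–Esseen analogue," *Ann. Math. Statist.*, vol. 42, 1971.

[5] A. Papoulis, "Narrow-band systems and Gaussianity," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

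[6] A. Zhai, "A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate," *Probab. Theory Related Fields*, vol. 170, 2018.

[7] R. Eldan, D. Mikulincer and A. Zhai, "The CLT in high dimensions: quantitative bounds via martingale embedding," *Ann. Probab.*, vol. 48, 2020.

[8] X. Fang, Z.-Y. Su, J. Wang and X. Wang, "Sharp fourth-moment Wasserstein CLT bounds," arXiv:2610.35354, 2026.

[9] Y. Ruan, "Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions," arXiv:2611.33258, 2026.

[10] J. Komlós, P. Major and G. Tusnády, "An approximation of partial sums of independent RV's, and the sample DF. I," *Z. Wahrsch. Verw. Gebiete*, vol. 32, 1975.

[11] S. Shamai and R. Laroia, "The intersymbol interference channel: lower bounds on capacity and channel precoding loss," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[12] Y. Carmon and S. Shamai, "Lower bounds and approximations for the information rate of the ISI channel," arXiv:1401.1480, 2014.

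[13] S. G. Bobkov, G. P. Chistyakov and F. Götze, "Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem," *Ann. Probab.*, vol. 41, 2013.

[14] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, vol. 173, 2000.

[15] L. Ambrosio, F. Stra and D. Trevisan, "A PDE approach to a 2-dimensional matching problem," *Probab. Theory Related Fields*, vol. 173, 2019.

[16] R. M. Gray, D. L. Neuhoff and P. C. Shields, "A generalization of Ornstein's $\bar d$ distance with applications to information theory," *Ann. Probab.*, vol. 3, 1975.

[17] H.-T. Yau, "Relative entropy and hydrodynamics of Ginzburg–Landau models," *Lett. Math. Phys.*, vol. 22, 1991.

[18] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[19] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

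[20] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[21] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.
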